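\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A short proof of joint asymptotic normality for ANOVA and ANCOVA\\ in group sequential trials with simple, balanced randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group sequential trial may adjust for baseline covariates at some analyses and not at others. Valid monitoring then depends on the joint limiting distribution of the un-adjusted (ANOVA) and adjusted (ANCOVA) estimators across stages, which was given by Bannick, Heltshe, and Simon. We give a short, self-contained proof of their theorem, based on one least squares identity and two bounds on an orthogonal projection. The setting is a two-arm trial with independent, identically distributed observations, simple 1:1 randomization, an outcome with finite variance, and fixed numbers of stages and covariates. The proof inverts no matrix and needs no moment or rank condition on the covariates. It also yields consistency of the usual variance estimators.
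\end{abstract}

\section{Introduction}

Randomized trials have two common ways of reaching a conclusion with fewer participants. A group sequential design examines the data as they accumulate, so that the trial can stop early. Covariate adjustment removes the part of the outcome's variation that baseline measurements can predict. There is a large-sample theory both for the first \citep{jennison1997,scharfstein1997} and for the second \citep{yang2001,wang2019,ye2023}.

\paragraph{Hybrid design} \citet{bannick2022} study trials that are monitored with Analysis of Variance (ANOVA) and concluded with Analysis of Covariance (ANCOVA). Their main result, Theorem 1, gives the joint Gaussian limit of both estimators at all stages. Their boundaries, point estimates, and confidence intervals are computed from that limit.

The original proof is developed through seven lemmas, and it expands the whole vector of regression coefficients before extracting the treatment effect. Other work offers alternative routes, each with additional hypotheses. \citet{ye2023} replace the fitted slope by its limit, assuming that the covariates have a finite, nonsingular covariance matrix. \citet{reluga2022} apply the sandwich theorem for least squares, assuming fourth moments. For sequential trials, \citet{vanlancker2022} allow different estimators at different stages but take asymptotic linearity as a hypothesis, and \citet{aronowitz2026} treat quasi-maximum likelihood estimators under regularity conditions.

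We give a proof that needs no limit theory for the fitted slope. The error made in linearizing either estimator is governed by the inner product of two vectors: the projections of the treatment assignments and of the population residuals onto the span of the intercept and any covariates. With $m$ observations, randomization gives the first a length of $O_P(1)$. The definition of the population residual as a minimizer gives the second a length of $o(\sqrt m)$. The Cauchy--Schwarz inequality and the central limit theorem finish the argument. We work with simple 1:1 randomization and an outcome of finite variance, as in the original statement, and the covariates may have any distribution on $\mathbb R^p$.

The individual devices are classical. The identity is the partialling-out formula of \citet{frisch1933} and \citet{lovell1963}, which \citet{cattaneo2018} combine with projection bounds in the partially linear model. The squared length of the projected assignments is the ``loss'' of the biased-coin literature, and its mean under simple randomization is well known \citep{atkinson2014}. Our bound on the projected residuals adapts the compactness and lower semicontinuity method for proving consistency \citep{wald1949,king1991,artstein1995}. What we add is their combination into a short proof of the full theorem. No result from these papers is assumed.

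\section{Preliminaries}

This section recalls the setting of \citet{bannick2022}. The theorem and the lemma that drives its proof are stated in Section \ref{sec:main}. Complete proofs are in Appendices \ref{app:review} and \ref{app:hybrid}.

\paragraph{Notation} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\otimes$ is the Kronecker product. Convergence in distribution is written $\Rightarrow$, and $O_P$ and $o_P$ have their usual meanings. Gaussian distributions may be degenerate.

\subsection{Review of group sequential designs}

\begin{assumption}[Group Sequential Asymptotic Regime]\label{as:seq}
Fix $K$ and positive fractions $t_1,\dots,t_K$ that sum to one, and let $n\to\infty$. Stage $k$ enrolls $n_k=\lfloor nt_k\rfloor$ participants. Write $n_k^*=n_1+\dots+n_k$ and $t_k^*=t_1+\dots+t_k$, so that $n_k^*/n\to t_k^*$.
\end{assumption}

\subsection{Review of covariate adjustment}

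\begin{assumption}[Data Generation]\label{as:data}
The observations $(y_i,a_i,\bm x_i)$, $i\ge1$, are independent copies of $(Y,A,\bm X)$. The outcome $Y$ is real, the assignment $A$ is uniform on $\{-1,1\}$, and the covariate vector $\bm X\in\mathbb R^p$ is independent of $A$.
\end{assumption}

Choose population least squares coefficients
\begin{align*}
(\Delta^*,\theta^*)&\in\argmin_{\Delta,\theta}\E[(Y-\theta-\Delta A)^2],\\
(\Delta_C^*,\theta_C^*,\bm\gamma_C^*)&\in\argmin_{\Delta,\theta,\bm\gamma}\E[(Y-\theta-\Delta A-\bm X^T\bm\gamma)^2],
\end{align*}
and let $\tilde\epsilon=Y-\theta^*-\Delta^*A$ and $\epsilon=Y-\theta_C^*-\Delta_C^*A-\bm X^T\bm\gamma_C^*$ be the residuals.

\begin{assumption}[Bounded Variance]\label{as:var}
Both $\tilde\sigma^2=\Var(\tilde\epsilon)$ and $\sigma^2=\Var(\epsilon)$ are finite.
\end{assumption}

This amounts to $\E[Y^2]<\infty$. In one direction, $Y-\tilde\epsilon$ is bounded. In the other, each minimum is attained by projecting $Y$ onto the finite-dimensional space of square-integrable linear combinations of the regressors.

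\begin{definition}[ANOVA and ANCOVA Estimators]\label{def:est}
Using the first $n_k^*$ observations, let $\hat\Delta_k$ be the coefficient of $a_i$ in the least squares fit of $y_i$ on $(1,a_i)$. Let $\hat\Delta_k^C$ be its coefficient in the fit on $(1,a_i,\bm x_i)$. If a fit has several solutions, any measurable choice is allowed.
\end{definition}

Since the fit has an intercept, centering the covariates has no effect on $\hat\Delta_k^C$. The following population facts are standard \citep{yang2001,wang2019}.

\begin{lemma}[Identification and Covariance]\label{lem:pop}
Under Assumptions \ref{as:data} and \ref{as:var}, $\Delta^*=\Delta_C^*=\E[AY]$ and $\E[\tilde\epsilon]=\E[\epsilon]=0$. The vector $(A\tilde\epsilon,A\epsilon)^T$ has mean zero and covariance matrix
\[
\bm V=\begin{pmatrix}\tilde\sigma^2&\sigma^2\\ \sigma^2&\sigma^2\end{pmatrix}.
\]
\end{lemma}

\section{Proposed Proof for the Hybrid Design}\label{sec:main}

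We first state the limit theorem and its consequence for testing (Section \ref{sec:joint}). We then state the projection lemma from which both follow (Section \ref{sec:proj}).

\subsection{Joint distribution of the estimators across stages}\label{sec:joint}

\begin{theorem}[Joint Distribution of Estimates; \citealp{bannick2022}]\label{thm:main}
Let $\hat{\bm\Delta}=(\hat\Delta_1,\hat\Delta_1^C,\dots,\hat\Delta_K,\hat\Delta_K^C)^T$. Under Assumptions \ref{as:seq}--\ref{as:var},
\[
\sqrt n\,(\hat{\bm\Delta}-\Delta^*\bm 1_{2K})\Rightarrow
N\left(\bm 0,\ \bm T\otimes\begin{pmatrix}\tilde\sigma^2&\sigma^2\\ \sigma^2&\sigma^2\end{pmatrix}\right),
\qquad \bm T_{k,k'}=\frac1{t^*_{\max(k,k')}}.
\]
\end{theorem}

\begin{definition}[ANOVA and ANCOVA Test Statistics]
Let $\hat\sigma_k$ and $\hat\sigma_k^C$ be the root mean squared residuals of the two fits in Definition \ref{def:est}. Put $Z_k^*=\sqrt{n_k^*}\,\hat\Delta_k/\hat\sigma_k$ and $Z_k^{*C}=\sqrt{n_k^*}\,\hat\Delta_k^C/\hat\sigma_k^C$, with the value zero if the denominator vanishes.
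\end{definition}

\begin{corollary}[Joint Distribution of Test Statistics; \citealp{bannick2022}]\label{cor:test}
Under Assumptions \ref{as:seq}--\ref{as:var}, $\hat\sigma_k\to\tilde\sigma$ and $\hat\sigma_k^C\to\sigma$ in probability. If also $\Delta^*=0$ and $\sigma>0$, then with $\rho=\sigma/\tilde\sigma$,
\[
(Z_1^*,Z_1^{*C},\dots,Z_K^*,Z_K^{*C})^T\Rightarrow
N\left(\bm 0,\ \bm T'\otimes\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),
\qquad \bm T'_{k,k'}=\sqrt{\frac{t^*_{\min(k,k')}}{t^*_{\max(k,k')}}}.
\]
\end{corollary}

\subsection{One identity and two projection bounds}\label{sec:proj}

We treat the two regressions at once, by setting
\[
(\bm W,e)=(1,\tilde\epsilon)\ \text{ for ANOVA},\qquad
(\bm W,e)=\big((1,\bm X^T)^T,\epsilon\big)\ \text{ for ANCOVA}.
\]
Collect the first $m$ values of $Y$, $A$, and $e$ in vectors $\bm y,\bm a,\bm e\in\mathbb R^m$, and the first $m$ values of $\bm W$ in a matrix $\bm w$ with rows $\bm w_i^T$. Let $\bm H$ be the orthogonal projection of $\mathbb R^m$ onto the column space of $\bm w$. Let $\hat\Delta$ be the coefficient of $\bm a$ in a least squares fit of $\bm y$ on $(\bm a,\bm w)$.

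\begin{lemma}[Projection Identity and Bounds]\label{lem:proj}
Under Assumptions \ref{as:data} and \ref{as:var}, the following hold for both regressions.
\begin{enumerate}[label=(\roman*)]
\item \textit{Identity}. $(m-\|\bm H\bm a\|^2)(\hat\Delta-\Delta^*)=\bm a^T\bm e-(\bm H\bm a)^T(\bm H\bm e)$.
\item \textit{Assignments}. $\E\|\bm H\bm a\|^2\le p+1$ for every $m$.
\item \textit{Residuals}. $\|\bm H\bm e\|^2/m\to0$ almost surely as $m\to\infty$.
\end{enumerate}
\end{lemma}

Parts (ii) and (iii) allow us to discard both terms containing $\bm H$ in (i). Each estimation error is then, to first order, an average of the independent variables $a_ie_i$.

\section{Comparison with Existing Proofs}

\subsection{Steps that are removed}

The proof of \citet{bannick2022} solves the population normal equations, inverts the second moment matrix of the regressors by blocks, and derives a multivariate influence function. It controls the remainder with central limit theorems for the sample second moment matrix and for the full score vector. These steps are replaced here by Lemma \ref{lem:proj}. Their variance calculation becomes the single relation $\E[\epsilon(\tilde\epsilon-\epsilon)]=0$. Consistency of the variance estimators, which they obtain from \citet{wang2019}, follows in one line from the same lemma.

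The shortest alternative that we know follows \citet{ye2023}. One writes ANCOVA as a difference in arm means, corrected by the fitted slope times the covariate imbalance. One then identifies the limit of the slope, shows that the imbalance is $O_P(m^{-1/2})$, and linearizes the arm means. That argument is also brief, but it needs square-integrable covariates, so it covers only a special case of Theorem \ref{thm:main} as stated. In that special case our longest step, Lemma \ref{lem:proj}(iii), reduces to one line (Remark \ref{rem:moments}). The final passage from one stage to $K$ stages is the usual argument with independent stage sums, for which we claim nothing new.

\subsection{Conditions that are removed}

Assumptions \ref{as:data} and \ref{as:var} do not imply the covariate moment conditions used by either argument above. For example, let $A,S,N_1,N_2$ be independent, where $N_1,N_2$ are standard normal and $S$ has Student's $t$ distribution with two degrees of freedom. Put
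\[
\bm X=(S,\ S+N_1)^T,\qquad Y=\Delta^*A+N_1+N_2.
\]
The ANCOVA population loss is finite only when $\gamma_1+\gamma_2=0$, and its unique minimizer has $\bm\gamma_C^*=(-1,1)^T$. Both assumptions hold, with $\tilde\sigma^2=2$ and $\sigma^2=1$. Each covariate has mean zero and infinite variance, so there is no population second moment matrix to invert. The present proof applies unchanged and shows that adjustment halves the asymptotic variance.

\section{Conclusions}

Under simple 1:1 randomization with a finite-variance outcome, the joint limit of ANOVA and ANCOVA follows from two facts about a fixed set of covariates. They explain a bounded amount of the assignments' sum of squares on average, and only $o(m)$ of the population residuals' sum of squares. Neither fact restricts the tails or the rank of the covariates. We have not considered covariate-adaptive randomization or a growing number of covariates, and the argument gives no rate of convergence.

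\appendix

\section{Review Material: Population Least Squares}\label{app:review}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
Write either population regression as $Y=\delta A+\bm\beta^T\bm W+e$. Since $Y$ and $e$ are square-integrable, so is $\bm\beta^T\bm W$. If $f$ is a square-integrable linear combination of $A$ and the coordinates of $\bm W$, then $\E[(e-\lambda f)^2]$ is smallest at $\lambda=0$, so $\E[ef]=0$.

Taking $f=1$ gives $\E[e]=0$. Taking $f=A$ gives $\E[Ae]=0$, and so by independence
\[
\E[AY]=\delta+\E[A]\E[\bm\beta^T\bm W]=\delta .
\]
Taking $f=\tilde\epsilon-\epsilon$ in the ANCOVA regression gives $\E[\epsilon\tilde\epsilon]=\E[\epsilon^2]=\sigma^2$. As $A^2=1$, the covariance matrix of $(A\tilde\epsilon,A\epsilon)^T$ is $\bm V$.
\end{proof}

\section{The Hybrid Design}\label{app:hybrid}

\subsection{Projection Identity and Bounds}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
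(i) By Lemma \ref{lem:pop}, $\bm y=\Delta^*\bm a+\bm w\bm\beta+\bm e$. Minimizing $\|\bm y-\Delta\bm a-\bm w\bm b\|^2$ over $\bm b$ therefore leaves
\begin{equation}\label{eq:profile}
\big\|(\bm I-\bm H)\bm e-(\Delta-\Delta^*)(\bm I-\bm H)\bm a\big\|^2 .
\end{equation}
The derivative of this quadratic vanishes at $\Delta=\hat\Delta$. Since $\|\bm a\|^2=m$, this is (i).

\medskip\noindent
(ii) The vector $\bm a$ is independent of $\bm H$ and has $\E[\bm a\bm a^T]=\bm I$. Hence
\[
\E\|\bm H\bm a\|^2=\E[\tr(\bm H\bm a\bm a^T)]=\E[\tr\bm H]=\E[\operatorname{rank}\bm w]\le p+1 .
\]

\noindent
(iii) Deleting a coordinate of $\bm W$ that is almost surely a linear combination of the others leaves $\bm H$ almost surely unchanged. We may thus suppose that $\bm b^T\bm W=0$ almost surely only for $\bm b=\bm 0$. Put $\bm U=(e,\bm W^T)^T$, with sample values $\bm u_i$. Fix a sample path on which the strong law holds for $e^2$ and for each of the bounded matrices $\bm U\bm U^T1\{\|\bm U\|\le M\}$, $M=1,2,\dots$.

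Let $r_m=\|\bm e-\bm H\bm e\|^2/m$ and $r=\liminf_m r_m$. By Pythagoras, $\|\bm H\bm e\|^2/m+r_m\to\E[e^2]$. So $r$ is finite, and it suffices to show that $r\ge\E[e^2]$.

Write $\bm e-\bm H\bm e=\bm e+\bm w\bm b_m$, and choose $s_m>0$ so that $\bm c_m=s_m(1,\bm b_m^T)^T$ is a unit vector. Then $m^{-1}\sum_{i\le m}(\bm c_m^T\bm u_i)^2=s_m^2r_m$. Pass to a subsequence along which $r_m\to r$ and $\bm c_m$ tends to a unit vector $\bm c=(s,\bm b^T)^T$. Along it, for each $M$,
\[
\E\big[(\bm c^T\bm U)^2\,1\{\|\bm U\|\le M\}\big]
=\lim\frac1m\sum_{i=1}^m(\bm c_m^T\bm u_i)^2\,1\{\|\bm u_i\|\le M\}\le s^2r .
\]
Monotone convergence in $M$ gives $\E[(se+\bm b^T\bm W)^2]\le s^2r$. Here $s\ne0$, since otherwise $\bm b^T\bm W=0$ almost surely with $\|\bm b\|=1$. Dividing by $s^2$, and recalling that $e$ is the residual of a population minimizer,
\[
r\ge\E[(e+\bm b^T\bm W/s)^2]\ge\E[e^2].\qedhere
\]
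\end{proof}

\begin{remark}\label{rem:moments}
If $\E\|\bm X\|^2<\infty$, then (iii) is immediate once redundant coordinates are deleted. In that case $\E[\bm W\bm W^T]$ is invertible and $\E[\bm We]=\bm 0$, so the strong law gives $\|\bm H\bm e\|^2/m=(\bm w^T\bm e/m)^T(\bm w^T\bm w/m)^{-1}(\bm w^T\bm e/m)\to0$.
\end{remark}

\subsection{Joint Distribution of the Estimators and Test Statistics}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:proj}(ii) and Markov's inequality, $\|\bm H\bm a\|=O_P(1)$. By Lemma \ref{lem:proj}(iii) and Cauchy--Schwarz, $(\bm H\bm a)^T(\bm H\bm e)=o_P(\sqrt m)$. Also $\bm a^T\bm e=O_P(\sqrt m)$, since it has mean zero and variance $m\E[e^2]$. Lemma \ref{lem:proj}(i) now gives, for both regressions,
\begin{equation}\label{eq:linear}
\hat\Delta-\Delta^*=\frac1m\sum_{i=1}^m a_ie_i+o_P(m^{-1/2}).
\end{equation}

Let $\bm G_{n,j}$ be $n^{-1/2}$ times the sum of $(a_i\tilde\epsilon_i,a_i\epsilon_i)^T$ over the participants enrolled at stage $j$. These $K$ vectors are independent. By Lemma \ref{lem:pop} and the central limit theorem, they converge jointly to independent vectors $\bm G_j\sim N(\bm 0,t_j\bm V)$. By \eqref{eq:linear} with $m=n_k^*$ and Slutsky's theorem, jointly in $k$,
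\[
\sqrt n\begin{pmatrix}\hat\Delta_k-\Delta^*\\ \hat\Delta_k^C-\Delta^*\end{pmatrix}
=\frac n{n_k^*}\sum_{j\le k}\bm G_{n,j}+o_P(1)\ \Rightarrow\ \frac1{t_k^*}\sum_{j\le k}\bm G_j .
\]
The limit is centered Gaussian, and its $(k,k')$ covariance block is
\[
\frac{t^*_{\min(k,k')}}{t_k^*\,t_{k'}^*}\,\bm V=\frac{\bm V}{t^*_{\max(k,k')}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
The residual sum of squares is the minimum of \eqref{eq:profile}. By Pythagoras, Lemma \ref{lem:proj}(iii), and \eqref{eq:linear}, it equals
\[
\|\bm e\|^2-\|\bm H\bm e\|^2-(\hat\Delta-\Delta^*)^2\|(\bm I-\bm H)\bm a\|^2=m\E[e^2]+o_P(m).
\]
This proves consistency. Now let $\Delta^*=0$ and $\sigma>0$. Then $\tilde\sigma\ge\sigma>0$, because the two regressions are nested. The statistics $Z_k^*$ and $Z_k^{*C}$ are $\sqrt n\hat\Delta_k$ and $\sqrt n\hat\Delta_k^C$ multiplied by factors that tend in probability to $\sqrt{t_k^*}/\tilde\sigma$ and $\sqrt{t_k^*}/\sigma$. Theorem \ref{thm:main} and Slutsky's theorem give the stated limit.
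\end{proof}

\end{document}
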